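# Minimax Scaling Laws for Synthetic Oversampling: The Cost of a Finite Context Window on Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models are used to generate records for underrepresented groups, but they read only $L$ records at a time. We determine how accurately a minority distribution can be generated from such a model and $n$ real minority records, by any method, including prompting and fine-tuning. Let $p$ be the minority prevalence, and suppose the model gives the target a weight of at least $1/M$. Under this coverage condition alone, we find the minimax total variation error up to absolute constants, and attain it by validating random prompts. We then find the minimax error for a model pretrained on an unrestricted number of distributions with bounded logits. For a model pretrained on $M$ arbitrary distributions, we show that the error falls in a staircase as pretraining improves. With exact pretraining, the window needed to match an oracle that knows the candidates has order $n/p$, $\sqrt{n\log M/p}$ and $\log M$ in the three settings. The same laws govern the excess balanced classification error.

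## 1 Introduction

Oversampling enlarges a minority group with artificial records. Classical methods interpolate between observed records (Chawla et al., 2002). Recent methods draw them from a large language model (LLM) that has been prompted or fine-tuned with real data (Borisov et al., 2023). Their appeal is that a pretrained model may know things about the minority distribution that the small real sample does not reveal.

Nakada et al. (2024) gave this approach a theoretical basis. They bounded the downstream risk in terms of the bias of the generator, and constructed a transformer with small bias. Later risk bounds also treat the error of the generator as an input (Xia and Klusowski, 2026; Ma et al., 2026). The transformer of Nakada et al. is given a finite list of separated candidate distributions, and all of its seed data fit in the prompt. Fu et al. (2026) obtain optimal rates in the prompt length for a generator learned by pretraining, again with all target data in the prompt.

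In practice the real data need not fit. Nakada et al. name the token limit as a limitation of their approach, because it restricts the effective data size. There is also a second restriction. A model pretrained on windows of $L$ records learns only the joint law of $L$ records, and this law need not determine the candidates. A rare group occupies only a fraction $p$ of each window. We therefore ask how much real minority data a model with a finite window can help us exploit.

We answer this question under three descriptions of the model. Write $H=\log M$. An oracle that knows a list of $M$ candidates has minimax error of order $\sqrt{H/n}$. The table gives the error without that list when the conditions hold exactly, and the window needed to match the oracle.

| What is known about the model | Minimax error | Critical window |
|---|---|---|
| It covers the target | $\sqrt{\frac Hn}+\big(\frac{H^2}{npL}\big)^{1/4}+\frac H{pL}$ | $n/p$ |
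| It is a mixture with bounded logits, and $\sqrt pL\ge12H$ | $\sqrt{\frac Hn}+\big(\frac{H^3}{npL^2}\big)^{1/4}$ | $\sqrt{nH/p}$ |
| It is a mixture of $M$ distributions | $\sqrt{M^{1/\lfloor L/2\rfloor}/n}$ for fixed $L$ | $H$ |

The first theorem also allows coverage to fail with small probability, and the third allows imperfect pretraining. None requires separation between candidates.

The closest mathematical work concerns mixtures observed through groups of samples. Identifying a mixture of $M$ distributions requires groups of size $2M-1$ (Rabani et al., 2014; Vandermeulen and Scott, 2019). We show that optimal generation needs only order $\log M$. Li et al. (2015) use polynomial approximation to recover a one-dimensional mixing law to accuracy $1/L$, and Theorem 2 uses a related localization in arbitrary dimension. Diakonikolas and Kane (2020) showed that polynomials of degree $k$ vanishing on $M$ points confine them to a set of Euclidean entropy $O(k^2M^{1/k}\log(kM/\varepsilon))$. Theorem 3 starts from their idea, but needs a sharper bound in total variation, which we prove differently. Cannella et al. (2026) study pretrained Bayes estimators and length generalization in empirical Bayes problems. To our knowledge, the minimax problem posed here has not been solved before in any of the three settings.

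We write $[n]=\{1,\dots,n\}$ and $\mathrm{TV}(P,Q)=\|P-Q\|_1/2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. A set is $r$-separated if its pairwise distances are at least $r$.

Section 2 gives the problem and an algorithm. Section 3 states the theory, and Section 4 discusses its limits. All proofs are in the Appendix.

## 2 Synthetic Oversampling with a Finite Window

### 2.1 Problem setup

A record is a pair $x=(z,g)$. The feature $z$ lies in a finite set $\mathcal Z$ of size $d$, and $g\in\{0,1\}$ is the group. The minority group $g=0$ has prevalence $p\in(0,1/2]$ and unknown feature law $P$. The majority group has feature law $P_{\rm maj}$. Let $\bar P$ be the joint law of a record.

A *generator with window $L\ge2$* is a probability law $G$ on sequences of $L$ records. Equivalently, it is the collection of next-record laws $G(\cdot\mid x_1,\dots,x_{t-1})$ for $t\le L$.

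A *procedure* receives $G$ and $n$ independent draws from $P$. It returns a law $\hat P$ from which synthetic minority records are drawn. It may also use $p$, $P_{\rm maj}$ and the parameters of the assumptions below. Thus the majority data and the computing power are unlimited.

For a class of instances $(G,P,P_{\rm maj})$, the minimax error $\varepsilon^*$ is the infimum of all $\varepsilon$ for which some procedure satisfies
$$
\mathbb P\{\mathrm{TV}(\hat P,P)>\varepsilon\}\le 1/4
$$
on every instance in the class. Throughout, $M$ exceeds a large absolute constant, $H=\log M$, and $n\ge H$.

### 2.2 An algorithm based on prompt selection

The following algorithm uses the model only through prompts and next-record probabilities.

**Algorithm 1.** The inputs are a length $L'\le L$ and a number of prompts $K$.

1. Split the minority records into a seed half and a validation half.
2. Draw $L'$ independent labels, each equal to $0$ with probability $p$. Attach one fresh majority record to each majority position, and two fresh seed records to each minority position. If the seeds run out, return any law.
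3. Independently for $j\in[K]$, keep one of the two records at each minority position by a fair coin. Draw $t$ uniformly from $[L']$ and prompt with the first $t-1$ records. Let $Q_j$ be the law of the next feature, conditional on its label being $0$.
4. Return the $Q_j$ that minimizes the largest discrepancy from the validation frequencies over the sets $\{z:Q_a(z)>Q_b(z)\}$, $a,b\in[K]$.

Conditional laws on null events are chosen arbitrarily. Random search over demonstrations is already used in practice (Khattab et al., 2024). We show that this version of it is optimal.

## 3 Theory for Synthetic Oversampling

### 3.1 Regularity conditions

A *library* is a probability measure $\pi$ on laws of a record. Ideal next-token pretraining on windows drawn from the library produces
$$
G_\pi=\int Q^{\otimes L}\,d\pi(Q),
$$
as in the Bayesian account of in-context learning (Xie et al., 2022). The procedure is never given $\pi$. We consider three alternative conditions, and write $\varepsilon_j^*$ for the minimax error under Assumption $j$.

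**Assumption 1 (coverage).** For a given $\lambda\in[H,\infty]$,
$$
\bar P^{\otimes L}\big\{x:\ G(x)<\bar P^{\otimes L}(x)/M\big\}\le e^{-\lambda}.
$$

**Assumption 2 (open library).** $G=G_\pi$ for a library with $\pi(\{\bar P\})\ge1/M$. For a constant $B\ge2$ and a reference law $\mu$ supplied with the instance, every $Q$ in the support of $\pi$ satisfies $Q(z,0)\le B\mu(z)\,Q(g=0)$ for all $z$.

**Assumption 3 (finite library).** For a given $\eta\in[0,1/M]$, $\|G-G_\pi\|_1\le\eta$ for a library supported on at most $M$ laws, with $\pi(\{\bar P\})\ge1/M$.

Assumption 1 says that the excess log-loss over one window of target data rarely exceeds $H$. It imposes no Bayesian structure. It bounds the coverage profile in the sense of Chen et al. (2025).

Assumption 2 allows any number of pretraining distributions. Its envelope condition holds for softmax models with bounded logits.

Assumption 3 allows arbitrary distributions. It corresponds to the finite list of Nakada et al., with the list now unknown. By Pinsker's inequality, an excess pretraining cross-entropy of $\eta^2/2$ per window gives the required accuracy.

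Assumption 2, or Assumption 3 with $\eta=0$, implies Assumption 1 with $\lambda=\infty$.

### 3.2 Theory for general generators

**Theorem 1.** *For $d\ge2n$,*
$$
\varepsilon_1^*\asymp\min\left\{1,\ \sqrt{\frac Hn}+\Big(\frac{H^2}{npL}\Big)^{1/4}+\frac{H}{\sqrt{pL\,\min(pL,\lambda)}}\right\}.
$$
*Algorithm 1 attains the upper bound for every $d$.*

Call $H/(\varepsilon_1^*)^2$ the effective sample size, and suppose $pL\ge H$. When $\lambda=H$, it has order $\min(n,pL)$. The token limit then caps the useful data, and no method removes the cap. When $\lambda\ge pL$, the effective sample size has order
$$
\min\big\{n,\ \sqrt{n\cdot pL},\ (pL)^2/H\big\}.
$$
So the value of data beyond the window is determined by the tail of the model's log-loss.

The window enters only through $pL$. In the worst case, balancing the prompt cannot recover the lost factor $p$.

### 3.3 Theory for open libraries

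**Theorem 2.** *Suppose $\sqrt p\,L\ge12H$. For $d\ge2n$,*
$$
\varepsilon_2^*\asymp\sqrt{\frac Hn}+\Big(\frac{H^3}{npL^2}\Big)^{1/4},
$$
*with constants depending only on $B$. The upper bound holds for every $d$.*

The error floor of Theorem 1 has disappeared. The error follows the oracle rate until $n$ reaches order $pL^2/H$, and then decreases as $n^{-1/4}$. Imbalance now shrinks the window by the factor $\sqrt p$ instead of $p$.

### 3.4 Theory for finite libraries

**Theorem 3.** *For every $d$, with minima taken over integers $k$,*
$$
\varepsilon_3^*\lesssim\min_{1\le k\le L/2}\left\{\sqrt{\frac{kM^{1/k}}n}+\log^{3/2}(2d)\,\frac{(M\eta)^{1/(2k)}}p\right\}.\tag{1}
$$
*If $d\ge2\max(n,M)$, then*
$$
\varepsilon_3^*\gtrsim\min\left[1,\ \min_{1\le k\le L/2}\left\{\sqrt{\frac{M^{1/k}}n}+\frac{(M\eta)^{1/(2k)}}{pL}\right\}\right],\tag{2}
$$
$$
\varepsilon_3^*\gtrsim\min\left[1,\ \min_{1\le k\le L}\sqrt{\frac{kM^{1/k}}n}\right].\tag{3}
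$$

For fixed $L$, (1) and (2) agree in $n$, $M$, $\eta$ and $p$, apart from the logarithm in the pretraining term. They describe a staircase. As $\eta$ decreases, the error falls like $\eta^{1/2}$ and stalls at $\sqrt{M/n}$. It later falls like $\eta^{1/4}$, stalls at $\sqrt{M^{1/2}/n}$, and so on. Every two additional records in the window add one step.

For $\eta=0$, (1) and (3) agree with absolute constants, up to a factor of two in the window.

### 3.5 Consequences for imbalanced data

**Corollary 1.** *Consider a sequence of problems with $n/H\to\infty$ and $d\ge2\max(n,M)$. The minimax error is $O(\sqrt{H/n})$ if and only if $L$ is at least of order*

- *$n/p$, under Assumption 1;*
- *$\sqrt{nH/p}$, under Assumption 2 with fixed $B$;*
- *$H$, under Assumption 3 with $\eta=0$.*

**Imbalanced classification.** For a classifier $f$, let $\mathcal R_{\rm bal}(f)=\frac12P(f=1)+\frac12P_{\rm maj}(f=0)$.

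**Corollary 2.** *Theorems 1–3 remain true when procedures return a classifier $\hat f$ and the loss is $\mathcal R_{\rm bal}(\hat f)-\min_f\mathcal R_{\rm bal}(f)$. The upper bounds are attained by minimizing the balanced risk with $\hat P$ in place of $P$.*

The lower bounds therefore also apply to reweighting and to direct prediction by the LLM.

**Spurious correlation.** The estimators in Theorems 2 and 3 do not use $P_{\rm maj}$. They can be applied separately to each group defined by a label and a spurious feature. For any loss with values in $[0,1]$, the group bias $\mathcal B^{(g)}(\theta)$ of Nakada et al. is at most the total variation error, simultaneously for all $\theta$.

## 4 Discussion

The cost of a finite window depends on what is known about the model. Coverage alone requires a window long enough to hold the real data at its natural prevalence. Mixture structure reduces this to a square root, and a finite library reduces it to a logarithm. In each lower bound the hard instances share one generator, so access to its weights does not help.

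The results have several limits. They are statistical and worst-case. Algorithm 1 may use exponentially many prompts, and the other two estimators search over large nets. The procedures know $p$ and the parameters of their class. Theorem 2 assumes exact pretraining and an envelope, and we do not know the rate for open libraries without them. In Theorem 3, factors polynomial in $L$ and $\log d$ separate (1) from (2).

# Appendix

Section A collects the tools. Sections B, C and D prove the three theorems, and Section E proves the corollaries.

## A Auxiliary results

We use four standard facts.

- **Minimum distance selection** (Devroye and Lugosi, 2001, Chapter 6). Step 4 of Algorithm 1 gives $\mathrm{TV}(\hat P,P)\le3\min_j\mathrm{TV}(Q_j,P)+2\Delta$. Here $\Delta$ is the largest deviation of the validation frequencies from $P$ on the sets used.
- **Sudakov's inequality** (Ledoux and Talagrand, 1991, Chapter 3). If $A$ is a finite $r$-separated subset of Euclidean space and $\omega$ is standard Gaussian, then $\mathbb E\max_{v\in A}\langle\omega,v\rangle\gtrsim r\sqrt{\log|A|}$.
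- **Bonami's inequality** (O'Donnell, 2014, Chapter 9). A polynomial $f$ of degree $k$ in independent uniform signs satisfies $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$ for $q\ge2$.
- **Bernstein's lemma** (Ransford, 1995, Chapter 5). A complex polynomial $\varphi$ of degree at most $k$ satisfies $|\varphi(\pm\sqrt{-1}\,y)|\le(y+\sqrt{1+y^2})^k\max_{[-1,1]}|\varphi|\le e^{ky}\max_{[-1,1]}|\varphi|$ for $y\ge0$.

All lower bounds use the same targets. Identify $[D]\times\{\pm1\}$ with a subset of $\mathcal Z$, let $\mu$ be uniform on it, and put
$$
P_{\rm maj}=\mu,\qquad P_\sigma(i,y)=\frac{1+\varepsilon\sigma_iy}{2D},\qquad\sigma\in\{\pm1\}^D.
$$
Let $\bar U$ be the joint law with prevalence $p$ and feature law $\mu$ in both groups. The next lemma is Assouad's argument.

**Lemma 1.** *Let $\varepsilon\le\frac18\min(1,\sqrt{D/n})$. Suppose a single $G$ makes $(G,P_\sigma,\mu)$ an instance of the class for every $\sigma$. Then $\varepsilon^*\ge\varepsilon/16$, and the minimax excess balanced risk is at least $\varepsilon/32$.*

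*Proof.* Flipping one sign gives Kullback–Leibler divergence $(\varepsilon/D)\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2/D$. By Pinsker's inequality, the two laws of the sample are within total variation $1/6$. For uniform $\sigma$, any estimate $\hat\sigma$ therefore has at least $5D/12$ errors in expectation. So it has more than $D/8$ errors with probability at least $1/3$.

Given $\hat P$, let $\hat\sigma_i$ be the sign of $\hat P(i,1)-\hat P(i,-1)$. Each error contributes at least $\varepsilon/(2D)$ to the total variation. Given a classifier, let $\hat\sigma_i=1$ exactly when it assigns $(i,1)$ to the minority. Each error contributes $\varepsilon/(4D)$ to the excess risk. ∎

Take $D=\lfloor H\rfloor$ and let $\pi$ be uniform on the $2^D\le M$ laws $\bar P_\sigma$. Then $G_\pi$ satisfies all three assumptions, and hence
$$
\varepsilon_j^*\gtrsim\sqrt{H/n},\qquad j=1,2,3.\tag{4}
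$$
This bound holds even if $\pi$ is revealed. Minimum distance selection matches it when the list is known.

The next lemma is the testing construction of Le Cam and Birgé; see Birgé (2006).

**Lemma 2.** *Let $S$ be a set of laws on $\mathcal Z$ with the $\ell_1$ metric, and let $D\ge1$ and $r_0\ge0$. Suppose that for every positive $r\ge r_0$, each $(r/2)$-separated subset of a ball of radius $r$ in $S$ has at most $e^D$ points. Then some estimator satisfies $\mathbb E\|\hat P-P\|_1\lesssim r_0+\sqrt{D/n}$ for all $P\in S$.*

*Proof.* Put $\delta=r_0+\sqrt{D/n}$. Take a maximal net in $S$ with pairwise distances greater than $\delta$. By hypothesis, a ball of radius $r\ge\delta$ is covered by $e^D$ balls of radius $r/2$. Iterating shows that a ball of radius $2^j\delta$ contains at most $e^{(j+1)D}$ net points.

For each pair $Q,Q'$ of net points, declare as winner the one whose probability of $\{Q>Q'\}$ is closer to the empirical frequency. Let $\Delta(Q)$ be the largest distance from $Q$ to a point that beats it, or zero if there is none. Let $\hat P$ minimize $\Delta$.

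Fix a net point $Q_0$ within $\delta$ of $P$. If $\hat P\neq Q_0$, one of them beats the other, so $\|\hat P-Q_0\|_1\le\Delta(Q_0)$. A point at distance $x\ge4\delta$ can beat $Q_0$ only if the empirical frequency deviates by at least $x/4-\delta/2\ge x/8$. This has probability at most $2e^{-nx^2/32}$. Thus
$$
\mathbb E\Delta(Q_0)\le4\delta+\sum_{j\ge2}2^{j+1}\delta\,\min\{1,\,2e^{(j+2)D-4^jD/32}\}\lesssim\delta.\qquad∎
$$

Markov's inequality turns this bound into a bound on $\varepsilon^*$.

## B Proof of Theorem 1

### B.1 Upper bound

**Proposition 1.** *Suppose Assumption 1 holds. Let $m=pL'\le n/100$, $0<\kappa\le\min(m,\lambda/2)$ and $K=\lceil2000e^\kappa\rceil$. With probability at least $3/4$, Algorithm 1 satisfies*
$$
\mathrm{TV}(\hat P,P)\lesssim\frac H{\sqrt{m\kappa}}+\sqrt{\frac{1+\kappa}n}.
$$

*Proof.* We show that slightly biased coins produce a good prompt, and then compare them with fair coins. The seeds run out with probability at most $4m/n\le0.04$, so we analyze an unlimited supply and subtract this probability at the end.

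**Step 1: biased coins.** Put $\gamma=\sqrt{\kappa/m}\le1$, and build records $X_1,\dots,X_{L'}$ in order. At time $t$, write $G_t=G(\cdot\mid X_1,\dots,X_{t-1})$ and
$$
q=G_t(g=0),\qquad\delta_t=\mathrm{TV}\{G_t(\cdot\mid g=0),P\},\qquad r(z)=\frac{G_t(z,0)}{pP(z)}.
$$
At a minority position, keep the record with the smaller value of $r$ with probability $(1+\gamma)/2$. Ties are ordered by position. Append independent draws from $\bar P$ to reach length $L$. Let $\mathbb P_\gamma$ be the law of this experiment, so that $\mathbb P_0$ uses fair coins.

Put $\rho_t=G_t(X_t)/\bar P(X_t)$. We claim that
$$
\mathbb E_\gamma[\sqrt{\rho_t}\mid\text{past}]\le1-\gamma p\delta_t/8,\qquad t\le L'.\tag{5}
$$
Let $Z,Z'$ be independent draws from $P$. Put $\beta=p\,\mathbb Er(Z)\le q$ and $v=p\,\mathbb E|r(Z)-r(Z')|$. The mass of $G_t(\cdot,0)$ outside the support of $P$ is $q-\beta$. Therefore
$$
2q\delta_t=\|G_t(\cdot,0)-qP\|_1\le p\,\mathbb E|r(Z)-\mathbb Er(Z)|+2(q-\beta)\le v+2(q-\beta).
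$$
The value of $r$ at the kept record has mean $(\beta-\gamma v/2)/p$. Hence
$$
\mathbb E_\gamma[\rho_t\mid\text{past}]\le1-q+\beta-\gamma v/2\le1-\gamma q\delta_t.
$$
If $q\ge p/4$, Jensen's inequality gives (5). If $q<p/4$, applying Jensen's inequality within each label bounds the left side of (5) by
$$
\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-\tfrac12(\sqrt p-\sqrt q)^2\le1-p/8.
$$
This proves the claim.

**Step 2: coverage.** By (5), and because $\mathbb E[\sqrt{\rho_t}\mid\text{past}]\le1$ for $t>L'$, the variable
$$
W=\Big\{\frac{G(X)}{\bar P^{\otimes L}(X)}\Big\}^{1/2}\exp\Big(\frac{\gamma p}8\sum_{t\le L'}\delta_t\Big)
$$
has $\mathbb E_\gamma W\le1$. The density $\Lambda=d\mathbb P_\gamma/d\mathbb P_0$ has one factor $1\pm\gamma$ for each minority position. So
$$
\mathbb E_\gamma\Lambda=\mathbb E_0\Lambda^2=(1+p\gamma^2)^{L'}\le e^\kappa.
$$
Under $\mathbb P_0$, the sequence $X$ has law $\bar P^{\otimes L}$. By Cauchy–Schwarz, the exceptional event in Assumption 1 has $\mathbb P_\gamma$-probability at most $e^{(\kappa-\lambda)/2}\le M^{-1/4}\le0.01$.

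Outside that event, $W\le100$ implies $(\gamma p/8)\sum_t\delta_t\le H/2+\log100\le H$. Markov's inequality now gives $\mathbb P_\gamma(\mathcal E)\ge0.97$, where
$$
\mathcal E=\Big\{\frac1{L'}\sum_{t\le L'}\delta_t\le\frac{8H}{\sqrt{m\kappa}},\quad\Lambda\le100e^\kappa\Big\}.
$$

**Step 3: fair coins.** Let $\mathcal D$ consist of the labels and all attached records. It has the same law under $\mathbb P_\gamma$ and $\mathbb P_0$, and $\Lambda$ is the conditional density of the coins given $\mathcal D$. With probability at least $0.94$, we have $\mathbb P_\gamma(\mathcal E\mid\mathcal D)\ge1/2$. For such $\mathcal D$,
$$
\mathbb P_0(\mathcal E\mid\mathcal D)\ge e^{-\kappa}/200.
$$
On $\mathcal E$, at least half of the times $t$ satisfy $\delta_t\le16H/\sqrt{m\kappa}$. Each candidate $Q_j$ therefore has this accuracy with conditional probability at least $e^{-\kappa}/400$, independently over $j$. All $K$ candidates fail with probability at most $e^{-5}$.

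By Hoeffding's inequality and a union bound, the validation deviation satisfies $\Delta\lesssim\sqrt{\log K/n}$ with probability at least $0.95$. Minimum distance selection gives the stated error. The failure probabilities sum to less than $1/4$. ∎

For the theorem, choose
$$
L'=\min\{L,\lfloor n/(100p)\rfloor\},\qquad\kappa=\min\{m,\ \lambda/2,\ H\sqrt{n/m}\}.
$$
The error is then at most a constant times
$$
\frac Hm+\frac H{\sqrt{m\lambda}}+\Big(\frac{H^2}{nm}\Big)^{1/4}+\frac1{\sqrt n}.
$$
If $L'=L$, this is the required bound. Otherwise $m\asymp n$, and every term is $\lesssim\sqrt{H/n}$.

### B.2 Lower bound

Put $m=pL$. In view of (4), three terms remain. We apply Lemma 1 to each.

**The term $H/m$.** Take $D=n$ and $\varepsilon=\min(1/8,H/m)$. Obtain a law $U'$ from $\bar U$ by multiplying the minority part by $1+\varepsilon$ and normalizing. Then $\bar P_\sigma\le(1+p\varepsilon)U'$. Since $(1+p\varepsilon)^L\le M$, the generator $U'^{\otimes L}$ satisfies Assumption 1 with $\lambda=\infty$. This settles the case $m<H$, so assume $m\ge H$ from now on.

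**The term $H/\sqrt{m\lambda}$, for $\lambda\le m$.** Take $D=n$, $\varepsilon=H/(8\sqrt{m\lambda})$ and $G=\bar U^{\otimes L}$. With $s=2\lambda/H\ge2$, we have $2s\varepsilon\le1/2$ and
$$
\mathbb E_{\bar P_\sigma}(\bar P_\sigma/\bar U)^s\le1-p+p\cosh\{(s+1)\varepsilon\}\le1+p(2s\varepsilon)^2.
$$
By Markov's inequality, coverage fails with probability at most $\exp(4ms^2\varepsilon^2-sH)=e^{\lambda/4-2\lambda}\le e^{-\lambda}$.

**The term $(H^2/(nm))^{1/4}$.** This follows from (4) unless $m\le n$. In that case take
$$
D=\lfloor H\sqrt{n/m}\rfloor\le n,\qquad\varepsilon=\tfrac18\sqrt{D/n}.
$$
Then $\varepsilon$ has the required order, $\varepsilon\sqrt{Dm}\le H/8$, and $m\varepsilon^2\le H/64$.

Following Shtarkov (1987), let $G(x)=\Gamma^{-1}\max_\sigma\bar P_\sigma^{\otimes L}(x)$, where $\Gamma$ is the normalizer. It suffices to show $\Gamma\le M$.

Under $\bar U^{\otimes L}$, let $J$ count the minority records. Let $S_i$ be the sum of their signs $y$ in cell $i$. Then $\Gamma\le\mathbb E\exp(\varepsilon\sum_i|S_i|)$. Given $J$, the sum $\sum_i|S_i|$ has mean at most $\sqrt{DJ}$, and changing one record changes it by at most $2$. The bounded differences inequality gives
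$$
\Gamma\le\mathbb E\exp(\varepsilon\sqrt{DJ}+\varepsilon^2J/2)\le e^{\varepsilon\sqrt{Dm}/2}\,\mathbb Ee^{cJ},\qquad c=\frac{\varepsilon\sqrt{Dm}+m\varepsilon^2}{2m}\le1.
$$
Here we used $\sqrt{J/m}\le(1+J/m)/2$. Since $J$ is binomial with mean $m$, we have $\mathbb Ee^{cJ}\le e^{2mc}$. Thus $\log\Gamma\le\frac32\varepsilon\sqrt{Dm}+m\varepsilon^2\le H$. ∎

## C Proof of Theorem 2

### C.1 Upper bound

Let $S$ be the set of all $P$ that satisfy Assumption 2 with the given $G$ and $\mu$, for some library and some majority law. The procedure knows $S$. We bound its entropy in three steps. Constants may depend on $B$.

Let $T_j$ be the Chebyshev polynomial of degree $j$. For odd $j$, it is an odd polynomial and $|T_j(\sin\phi)|=|\sin j\phi|$.

**Step 1: removing the imbalance.** We use the polynomial behind exact amplitude amplification (Brassard et al., 2002). Let $j$ be the least odd integer with $j\ge\pi/(2\sqrt p)$, where $\pi$ here denotes the number. Then $j\le3/\sqrt p$, and $c=\sin^2\{\pi/(2j)\}/p\le1$.

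The function $A(q)=T_j(\sqrt{cq})^2$ is a polynomial of degree $j$. It maps $[0,1]$ into $[0,1]$, with $A(0)=0$ and $A(p)=1$. Writing $q=Q(g=0)$, define
$$
\Phi(Q)=\frac{A(q)}q\,Q(\cdot,0)+\{1-A(q)\}\mu.
$$
This is a polynomial map of degree at most $j$. It sends $\bar P$ to $P$, and sends every law obeying the envelope into $\mathcal K=\{\text{laws }Q\text{ on }\mathcal Z:Q\le B\mu\}$.

Fix one admissible library representing $G$, and let $\nu$ be its image under $\Phi$. All libraries representing $G$ have the same moments up to degree $L$. For every polynomial $f\ge0$ of degree at most $L/j$, it follows that
$$
f(P)\le M\int f\,d\nu\qquad\text{for all }P\in S.\tag{6}
$$

**Step 2: a coarse cover.** On vectors supported by $\mu$, use the Euclidean norm $\|v\|^2=(2B)^{-1}\sum_zv(z)^2/\mu(z)$. Then $\mathcal K$ has diameter at most $1$, and $\|v\|_1\le\sqrt{2B}\|v\|$.

Let $k=\lceil H\rceil$, and let $b$ be the largest odd integer with $2kbj\le L$. The hypothesis ensures that $b$ exists and that $b\gtrsim\sqrt pL/H$. Put
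$$
F(s)=\{T_b(s)/(bs)\}^2.
$$
This is a polynomial of degree $b-1$ in $s^2$. It satisfies $F(0)=1$ and $F(s)\le\min\{1,(bs)^{-2}\}$ on $[0,1]$.

Let $r=e/b$. Applying (6) to $F(\|Q-P\|)^k$ gives
$$
1/M\le\nu\{Q:\|Q-P\|\le r\}+e^{-2k}.
$$
So every ball of radius $r$ centered in $S$ has mass at least $1/(2M)$. A maximal family of disjoint such balls shows that $S$ is covered by at most $2M$ balls of radius $2r$.

**Step 3: the width of one ball.** Let $S_0$ be the part of $S$ in such a ball, with center $P_0$. For $P\in S_0$ and $Q\in\mathcal K$,
$$
\|Q-P_0\|\sqrt{F(\|Q-P\|)}\le1/b+2r\le7/b.
$$
For any vector $\omega$, apply (6) to $\langle\omega,Q-P_0\rangle^{2k}F(\|Q-P\|)^k$, which has degree at most $2kb$. We obtain
$$
\sup_{P\in S_0}\langle\omega,P-P_0\rangle^{2k}\le M\Big(\frac7b\Big)^{2k}\int_{Q\ne P_0}\Big\langle\omega,\frac{Q-P_0}{\|Q-P_0\|}\Big\rangle^{2k}d\nu(Q).
$$
For standard Gaussian $\omega$, the integral has mean at most $(2k-1)!!\le k^k$. Since $M^{1/k}\le e$, it follows that
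$$
\mathbb E\sup_{P\in S_0}\langle\omega,P-P_0\rangle\lesssim\sqrt k/b.
$$
By Sudakov's inequality and Step 2, every subset of $S$ that is $u$-separated in $\ell_1$ has log-cardinality
$$
\lesssim H+\frac{H^3}{pL^2u^2}.
$$
Lemma 2 applies with $r_0=\{H^3/(npL^2)\}^{1/4}$ and $D\asymp H+nr_0^2$. This proves the upper bound.

### C.2 Lower bound

We construct libraries with identical moments up to degree $L$, each with an atom at a different target. Put
$$
a=\frac H{8\sqrt pL}\le\frac1{96},\qquad D=\lfloor8a\sqrt{nH}\rfloor\le n.
$$
If $D=0$, the second term of the rate is at most $n^{-1/2}$, and (4) suffices. Otherwise set $\varepsilon=\frac18\sqrt{D/n}$, which has the order of that term. The number $\theta=\varepsilon/a$ satisfies $D\theta^2\le H$.

**Step 1: a curve of laws.** For $u\in I=[-1/(2\sqrt p),1/(2\sqrt p)]$, let
$$
q(u)=p(1+a^2+u^2),\qquad s(u)=p\sqrt{\varepsilon^2+a^2+u^2}.
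$$
Then $s\le q\le1$. For $\tau\in\{\pm1\}^D$, define
$$
Q_{u,\tau}((i,y),0)=\frac{q(u)+s(u)\tau_iy}{2D},\qquad Q_{u,\tau}(\cdot,1)=\{1-q(u)\}\mu.
$$
These laws obey the envelope with $B=2$.

**Step 2: extrapolation to an imaginary point.** Let $u_0=-\sqrt{-1}\,a$. For polynomials $\varphi$ of degree at most $2L$, Bernstein's lemma gives
$$
|\varphi(u_0)|\le e^{4a\sqrt pL}\max_I|\varphi|=\sqrt M\max_I|\varphi|.
$$
By the Hahn–Banach and Riesz theorems, there are a probability measure $\nu$ on $I$ and a complex function $h$ with $|h|\le\sqrt M$ such that $\varphi(u_0)=\int\varphi h\,d\nu$ for all these $\varphi$.

Let $u\sim\nu$, and let $\tau$ be uniform and independent of $u$. Define
$$
w_\sigma(u,\tau)=\operatorname{Re}\Big[h(u)\prod_{i=1}^D\Big(1+\sqrt{-1}\,\frac{p\theta u}{s(u)}\,\sigma_i\tau_i\Big)\Big].
$$
Since $p|u|\le s(u)$, we have $|w_\sigma|\le\sqrt M(1+\theta^2)^{D/2}\le M$.

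Consider a monomial $q^l(s\tau)^\alpha$ with $l+|\alpha|\le L$. Let $o$ be the number of odd entries of the multi-index $\alpha$. Multiplying the monomial by the product over $i$ and averaging over $\tau$ gives
$$
\sigma^\alpha\,q(u)^l\,\{s(u)^2\}^{(|\alpha|-o)/2}\,(\sqrt{-1}\,p\theta u)^o.
$$
This is a polynomial in $u$ of degree at most $2L$. At $u_0$, we have $q=p$, $s^2=p^2\varepsilon^2$ and $\sqrt{-1}\,p\theta u_0=p\varepsilon$. So its value is the real number $p^l(p\varepsilon\sigma)^\alpha$.

The entries of $Q_{u,\tau}$ are affine in $(q,s\tau)$, and the point $(p,p\varepsilon\sigma)$ corresponds to $\bar P_\sigma$. Therefore
$$
\mathbb E[w_\sigma Q_{u,\tau}^{\otimes L}]=\bar P_\sigma^{\otimes L},\qquad\mathbb Ew_\sigma=1.\tag{7}
$$

**Step 3: the libraries.** Form $\pi_\sigma$ by weighting the random law $Q_{u,\tau}$ by $1-w_\sigma/M\ge0$, and adding an atom of mass $1/M$ at $\bar P_\sigma$. By (7), this is a probability measure, and $G_{\pi_\sigma}=\mathbb EQ_{u,\tau}^{\otimes L}$ does not depend on $\sigma$. Lemma 1 and (4) give the lower bound. ∎

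## D Proof of Theorem 3

### D.1 A packing bound in total variation

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. Let $u_1,\dots,u_N$ be a $(1/2)$-separated subset of the unit ball of $\ell_1^d$. Suppose each $u_a^{\otimes k}$ is within $\ell_1$ distance*
$$
\zeta=\{c/\log^{3/2}(2d)\}^k
$$
*of a subspace $V$ of dimension at most $M$. Then $\log N\lesssim kM^{1/k}$.*

*Proof.* We may assume $N$ is large. Put $t=\lceil24\log N\rceil\le25\log N$. A volume bound gives $N\le5^d$, so $t\lesssim d$. Write $u_a^{\otimes k}=v_a+e_a$, with $v_a\in V$ and $\|e_a\|_1\le\zeta$.

**Step 1: reduction to a cube.** We use Cauchy projections, as in Indyk (2006). Let $\xi_1,\dots,\xi_t\in\mathbb R^d$ have independent standard Cauchy entries. Then $\langle\xi_i,u\rangle$ is distributed as $\|u\|_1$ times a standard Cauchy variable. Put $z_{ai}=\langle\xi_i,u_a\rangle$.

Let $N_k=\binom tk$. Define a linear map $\Psi$ from tensors to $\mathbb R^{N_k}$ by
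$$
(\Psi e)_I=\langle\xi_{i_1}\otimes\dots\otimes\xi_{i_k},e\rangle,\qquad I=\{i_1<\dots<i_k\}.
$$
Thus $(\Psi u_a^{\otimes k})_I=\prod_{i\in I}z_{ai}$. We need three properties of the projections.

First, for $a\ne b$, each coordinate satisfies $|z_{ai}-z_{bi}|\ge1/2$ with probability at least $1/2$. By Hoeffding's inequality, every pair has at least $t/4$ such coordinates, except with probability $N^2e^{-t/8}\le0.1$.

Second, all Cauchy entries are at most $10dt$ in absolute value, except with probability $0.1$. If larger entries are replaced by zero, each entry has mean absolute value $\gamma\lesssim\log(2d)$. The resulting map $\Psi'$ satisfies $\mathbb E\|\Psi'e_a\|_1\le N_k\gamma^k\zeta$, by independence.

Third, let $R$ be a large absolute constant, and put $O_a=\{i:|z_{ai}|>R\}$. Then $\mathbb E|O_a|\le t/R$. Call $a$ good if
$$
|O_a|\le10t/R\qquad\text{and}\qquad\|\Psi'e_a\|_1\le10N_k\gamma^k\zeta.
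$$
Each index is good with probability at least $0.8$. So at least half are good, except with probability $0.4$.

Fix projections with all three properties, so that $\Psi'=\Psi$. Choose $R\ge80$ large enough that $[t]$ has at most $e^{t/50}\le\sqrt N$ subsets of size at most $10t/R$. Then some set $\mathcal A$ of at least $\sqrt N/2$ good indices shares a single set $O_a=O$.

Replace $\xi_i$ by zero for $i\in O$. For distinct $a,b\in\mathcal A$, we now have
$$
\|z_a\|_\infty\le R,\qquad\|z_a-z_b\|_2^2\ge t/32,\qquad\|\Psi e_a\|_1\le10N_k\gamma^k\zeta.\tag{8}
$$

**Step 2: correlation with random signs.** By (8) and Sudakov's inequality, $\mathbb E\max_{a\in\mathcal A}\langle\omega,z_a\rangle\gtrsim t$. Let $\sigma$ be uniform on $\{\pm1\}^t$. Truncating the Gaussian coordinates at a level $R'$ and using convexity gives
$$
\mathbb E\max_a\langle\omega,z_a\rangle\le R'\,\mathbb E\max_a\langle\sigma,z_a\rangle+Rt\,\mathbb E\big[|\omega_1|\mathbf 1\{|\omega_1|>R'\}\big].
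$$
Taking $R'$ to be a large constant shows that $\mathbb E\max_a\langle\sigma,z_a\rangle\ge2\beta Rt$ for an absolute $\beta\in(0,1)$. The maximum never exceeds $Rt$. Therefore
$$
\mathbb P\{\max_a\langle\sigma,z_a\rangle\ge\beta Rt\}\ge\beta.\tag{9}
$$
If $t<6k/\beta^2$, the lemma already holds. Assume otherwise.

**Step 3: from degree one to degree $k$.** Suppose $y\in[-1,1]^t$ and $\sum_iy_i\ge\beta t$. Let $E_j$ be its elementary symmetric polynomials, with $E_0=1$. We show by induction that
$$
E_j\ge\frac{\beta t}{2j}E_{j-1}>0,\qquad1\le j\le k.
$$
Put $\rho=\beta t/(2k)\ge1+2/\beta$. The induction hypothesis gives $0<E_{j-l}\le\rho^{1-l}E_{j-1}$ for $1\le l\le j$. Newton's identity then yields
$$
jE_j=\sum_{l=1}^j(-1)^{l-1}E_{j-l}\sum_iy_i^l\ \ge\ tE_{j-1}\Big(\beta-\frac1{\rho-1}\Big)\ge\frac{\beta t}2E_{j-1}.
$$
This completes the induction, and gives $E_k\ge(\beta/2)^kN_k$.

Put $\chi=(\prod_{i\in I}\sigma_i)_I$, and apply this bound with $y_i=\sigma_iz_{ai}/R$. On the event in (9), some $a\in\mathcal A$ satisfies
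$$
\langle\chi,\Psi u_a^{\otimes k}\rangle\ge(\beta R/2)^kN_k.\tag{10}
$$

**Step 4: the dimension constraint.** Let $\Pi$ be the orthogonal projection onto $\Psi V$. The coordinates of $\chi$ are orthonormal, so $\mathbb E\|\Pi\chi\|_2^2\le M$.

Each coordinate of $\chi-\Pi\chi$ is a polynomial of degree at most $k$ with $L^2$ norm at most $1$. There are at most $t^k$ coordinates. Bonami's inequality with $q=\log t$ gives
$$
\mathbb E\|\chi-\Pi\chi\|_\infty\le(e^2\log t)^{k/2}.
$$
By (9) and Markov's inequality, some $\sigma$ satisfies (10) together with
$$
\|\Pi\chi\|_2\le3\sqrt M/\beta,\qquad\|\chi-\Pi\chi\|_\infty\le3(e^2\log t)^{k/2}/\beta.
$$
The vector $\chi-\Pi\chi$ is orthogonal to $\Psi v_a$. Using (8), we obtain
$$
\begin{aligned}
(\beta R/2)^kN_k&\le\langle\Pi\chi,\Psi u_a^{\otimes k}\rangle+\langle\chi-\Pi\chi,\Psi e_a\rangle\\
&\le\frac3\beta R^k\sqrt{MN_k}+\frac{30}\beta(e^2\log t)^{k/2}\gamma^k\zeta N_k.
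\end{aligned}
$$
Since $\gamma\sqrt{\log t}\lesssim\log^{3/2}(2d)$, the last term is at most half the left side when $c$ is small. It follows that
$$
(t/k)^k\le N_k\le(6/\beta)^2(2/\beta)^{2k}M.
$$
Hence $t\lesssim kM^{1/k}$. ∎

### D.2 Proof of the upper bound (1)

Fix $k\le L/2$. Let $S$ be the set of all $P$ that satisfy Assumption 3 with the given $G$, for some library and some majority law. Fix one such library $\pi_0$, and put
$$
V=\operatorname{span}\{Q(\cdot,0)^{\otimes k}:Q\in\operatorname{supp}\pi_0\}.
$$
Let $P\in S$ have library $\pi$, so that $\|G_\pi-G_{\pi_0}\|_1\le2\eta$. Take any $f:\mathcal Z^k\to[-1,1]$ orthogonal to $V$, and consider the statistic
$$
f(z_1,\dots,z_k)\,f(z_{k+1},\dots,z_{2k})\,\mathbf 1\{g_1=\dots=g_{2k}=0\}.
$$
Its mean under $Q^{\otimes L}$ is $\langle f,Q(\cdot,0)^{\otimes k}\rangle^2$. So its mean is zero under $G_{\pi_0}$, and at least $M^{-1}p^{2k}\langle f,P^{\otimes k}\rangle^2$ under $G_\pi$. These means differ by at most $2\eta$. By duality between $\ell_1$ and $\ell_\infty$,
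$$
\operatorname{dist}_{\ell_1}(P^{\otimes k},V)\le\sqrt{2M\eta}/p^k.\tag{11}
$$

For $P_0\in S$ and $r>0$, define the linear map $Av=\{v-(\sum_zv(z))P_0\}/r$. It has $\ell_1$ operator norm at most $2/r$, and sends $P$ to $(P-P_0)/r$. By (11), $(AP)^{\otimes k}$ is within $\{2/(rp)\}^k\sqrt{2M\eta}$ of the subspace $A^{\otimes k}V$.

Lemma 3 therefore verifies the hypothesis of Lemma 2 with
$$
D\asymp kM^{1/k},\qquad r_0\asymp\log^{3/2}(2d)\,(M\eta)^{1/(2k)}/p.
$$
Choosing the best $k$ proves (1).

### D.3 Proof of the lower bounds (2) and (3)

**Step 1: libraries from codes.** Let $h_1,\dots,h_D\in\mathbb F_2^r$, with $2^r\le M$. Define $\pi_\sigma$ as the law of $\bar P_{\sigma'}$, where $\sigma_i'=\sigma_i(-1)^{\langle a,h_i\rangle}$ and $a$ is uniform on $\mathbb F_2^r$. This library has at most $M$ atoms, and gives $\bar P_\sigma$ mass at least $1/M$.

The density of $G_{\pi_\sigma}$ with respect to $\bar U^{\otimes L}$ is
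$$
\sum_{I\subseteq[L]}\varepsilon^{|I|}\,\mathbf 1\Big\{\sum_{t\in I}h_{i_t}=0\Big\}\prod_{t\in I}\sigma_{i_t}y_t\mathbf 1\{g_t=0\}.\tag{12}
$$
A nonzero term depends on $\sigma$ only if some index occurs an odd number of times in it. The vectors $h_i$ with odd multiplicity are then linearly dependent.

**Step 2: proof of (3).** If every set of at most $L$ of the vectors is independent, (12) does not depend on $\sigma$, and Lemma 1 applies. Take $r=\lfloor\log_2M\rfloor$. It remains to find such vectors with $D\gtrsim\min_{k\le L}kM^{1/k}$.

A basis gives $D=r\ge H$. This suffices if $L\ge H$, by taking $k=\lceil H\rceil$. If $L<H$, put $D_1=\lfloor L2^{r/L}/e\rfloor$. When $D_1<L$, we have $LM^{1/L}\le2eL\lesssim H$, so the basis again suffices.

When $D_1\ge L$, we have $\sum_{j\le L}\binom{D_1}j\le(eD_1/L)^L\le2^r$. We can then choose $D_1$ vectors greedily, each avoiding all sums of at most $L-1$ earlier ones. Since $D_1\gtrsim LM^{1/L}$, this proves (3).

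**Step 3: one bound for each step of the staircase.** Put $\ell=\lfloor L/2\rfloor$ and, for $k\in[\ell]$,
$$
a_k=\sqrt{M^{1/k}/n},\qquad b_k=(M\eta)^{1/(2k)}/(pL).
$$
Set $a_0=b_{\ell+1}=\infty$. For each $k\in\{0,\dots,\ell\}$, we verify the hypotheses of Lemma 1 with
$$
\varepsilon=\tfrac1{16}\min(1,a_k,b_{k+1}).
$$

For $k=0$, take $D=n$ and $G=\bar U^{\otimes L}$. Put mass $1/M$ on each of $\bar P_\sigma$ and $\bar P_{-\sigma}$, and the rest on $\bar U$. Odd powers of $\varepsilon$ cancel in the mixture. Its $\ell_1$ distance from $G$ is therefore at most $(2/M)\{\cosh(pL\varepsilon)-1\}\le\eta$.

For $k\ge1$, let $b=\lfloor(\log_2M-1)/k\rfloor$, $D=2^b$ and $r=kb+1$. Then $D^k\ge M/2^{k+1}$, so $\sqrt{D/n}\ge a_k/2$. Use the extended BCH vectors
$$
(1,\alpha,\alpha^3,\dots,\alpha^{2k-1}),\qquad\alpha\in\mathbb F_{2^b}.
$$
Every set of at most $2k+1$ of these vectors is independent over $\mathbb F_2$. This is the BCH bound, used in the same way by Alon et al. (1986). If $b=0$, use the single vector $(1)$.

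Let $G$ be the average of $G_{\pi_\sigma}$ over $\sigma$. Terms of (12) that depend on $\sigma$ average to zero, and they have $|I|\ge2k+2$. Hence
$$
\|G_{\pi_\sigma}-G\|_1\le\sum_{s=2k+2}^L\binom Ls(p\varepsilon)^sq_s,\qquad q_s=\mathbb P(h_{i_1}+\dots+h_{i_s}=0),
$$
where the indices are independent and uniform on $[D]$. For $k=\ell$, the sum is empty.

Suppose $k<\ell$. Fourier inversion gives
$$
q_s=2^{-r}\sum_{a\in\mathbb F_2^r}\Big\{\frac1D\sum_i(-1)^{\langle a,h_i\rangle}\Big\}^s,
$$
so $q_s\le q_{2k}$ for $s\ge2k$. A sum of $2k$ of the vectors vanishes only when the indices pair up. Thus
$$
q_{2k}\le(2k-1)!!/D^k\le2(2k)^k/M.
$$
Since $pL\varepsilon\le1$ and $(2k+2)!\ge12(2k)^k$, we conclude that
$$
\|G_{\pi_\sigma}-G\|_1\le\frac{2e(2k)^k}{(2k+2)!}\cdot\frac{(pL\varepsilon)^{2k+2}}M\le\eta.
$$

**Step 4: proof of (2).** Step 3 and Lemma 1 give $\varepsilon_3^*\gtrsim\max_{0\le k\le\ell}\min(1,a_k,b_{k+1})$. Put $\rho=\min_{k\in[\ell]}\max(a_k,b_k)$, and take the largest $k\in\{0,\dots,\ell\}$ with $a_k\ge\rho$. Either $k=\ell$ or $a_{k+1}<\rho$. In both cases $b_{k+1}\ge\rho$. So $\varepsilon_3^*\gtrsim\min(1,\rho)$, which is (2). ∎

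## E Proofs of the corollaries

**Proof of Corollary 1.** In Theorem 1, the middle term is $O(\sqrt{H/n})$ exactly when $pL$ is at least of order $n$. The last term is then $O(\sqrt{H/n})$ as well, because $\lambda\ge H$.

In Theorem 2, the second term is $O(\sqrt{H/n})$ exactly when $pL^2$ is at least of order $nH$. Such windows eventually satisfy $\sqrt pL\ge12H$. Shorter windows cannot do better, since $G_\pi$ determines its shorter marginals.

Under Assumption 3, take $k=\min(\lfloor L/2\rfloor,\lceil H\rceil)$ in (1). This gives the oracle rate when $L$ is at least of order $H$. If $L/H\to0$ along a subsequence, then $\min_{k\le L}kM^{1/k}=Le^{H/L}$ is of larger order than $H$. By (3), the oracle rate is then impossible. ∎

**Proof of Corollary 2.** Replacing $P$ by $\hat P$ changes the balanced risk of every classifier by at most $\mathrm{TV}(\hat P,P)/2$. The minimizer therefore has excess risk at most $\mathrm{TV}(\hat P,P)$. Every lower bound above was obtained from Lemma 1, which also covers the excess balanced risk. ∎
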